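# Two copulas determine a distribution: the role of coordinates in conditional copula trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional copula tree divides the covariate space into classes on which the copula of the response is constant. When the response has no preferred coordinates, as with compositional data, these classes depend on an arbitrary choice. We ask what it means for a class to be valid in two coordinate systems. We show that the copula of a random vector and the copula of one rotation of it determine its distribution, up to a translation and one scale factor. It suffices that the density be positive on a connected open set of full probability, and that the rotation not split into blocks. The same holds for two additive log-ratio systems, and in the plane we find all linear maps with this property. Hence the simplifying assumption holds in both systems if and only if the response follows a location-scale model. For rotations, we also prove a stability bound of optimal order in local total variation, around any positive locally Lipschitz density. No moment condition is used. As an application, a bivariate vector with a Gaussian copula in two different orthonormal systems of axes is Gaussian.

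## 1 Introduction

The theorem of Sklar (1959) splits a multivariate distribution into its margins and a copula, and any margins can be combined with any copula. This splitting depends on the coordinates: after a rotation, the new copula depends on the old margins. In this paper, we show that this dependence is as strong as it can be. One copula leaves $k$ marginal distribution functions free, whereas two copulas leave only $k+1$ real numbers free.

The question comes from Bonacina, Lopez and Thomas (2024). They use regression trees to find classes of covariate values on which the conditional copula is constant, that is, on which the simplifying assumption holds (see Derumigny and Fermanian, 2017). In their application, the response is the vector of proportions of three influenza strains, written in one isometric log-ratio basis. Listing the strains in another order gives another basis, other copulas and possibly another tree. It is then natural to ask which classes remain valid after such a change, and how many bases must be tried before no difference between two classes can be missed. We show that two bases are enough.

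The closest earlier results concern the independence copula. Kac (1939) and Bernstein (1941) characterized the normal law by independence before and after a rotation. Darmois (1953) and Skitovich (1953) extended this to general linear forms. Stability near the normal law is studied and reviewed by Mahvari and Kramer (2023). The identification of transformation models with an independent error (Chiappori, Komunjer and Kristensen, 2015) can be read as a triangular analogue. For general copulas, Cuesta-Albertos, Rüschendorf and Tuero-Díaz (1993) showed that matching the margins gives the optimal quadratic transport between two laws with the same copula; see also Alfonsi and Jourdain (2014). Ghaffari and Walker (2021) extended this to laws sharing a copula after an orthogonal transformation. Rotated copula models are used for clustering by Kosmidis and Karlis (2016). To our knowledge, neither the identification of a general distribution from two copulas nor its stability has been considered.

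Our starting point is that each shared copula provides a map between the two distributions, and that for rotations both maps are gradients of convex functions. By the uniqueness theorem of McCann (1995), they coincide. A map that acts coordinate by coordinate in both systems must then be a translation combined with a dilation. Stability takes more work, because we allow the second distribution to be singular and put no condition on the tails of either.

Section 2 sets up the problem. Section 3 states the identification and stability results, and Section 4 applies them to the usual parametric families. All proofs are in the Appendix.

## 2 Conditional copulas in two coordinate systems

### 2.1 Model and notations

Let $k\ge2$, let $e_1,\dots,e_k$ be the canonical basis of $\mathbb R^k$, and let $A$ be an invertible matrix with rows $a_1,\dots,a_k$. If $Y$ has law $P$, we write $F_{P,v}$ for the distribution function of $v\cdot Y$ and $TP$ for the law of $T(Y)$.

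Let $\mathcal P_A$ be the set of laws under which $Y$ and $AY$ both have continuous margins. For $P\in\mathcal P_A$, the copulas of $Y$ and $AY$ are denoted by $C_P$ and $C_P^A$, and are viewed as measures on $[0,1]^k$. We write $|\mu|(E)$ for the total variation of a signed measure on $E$, and $\|\mu\|$ for its total variation on the whole space. Set
$$
\Delta(P,Q)=\|C_P-C_Q\|+\|C_P^A-C_Q^A\|.
$$
Let $\mathcal H$ be the group of maps $h(y)=b+cy$, with $b\in\mathbb R^k$ and $c>0$ a scalar. These maps preserve the copula in every linear coordinate system, so $\Delta(P,hP)=0$.

Given covariates $\mathbf X$, let $P_{\mathbf x}$ be the law of $Y$ given $\mathbf X=\mathbf x$. A copula tree aims at a partition of the covariate space into leaves $\mathcal T$ on which $C_{P_{\mathbf x}}$ is constant. A tree grown on $AY$ aims at leaves on which $C^A_{P_{\mathbf x}}$ is constant.

### 2.2 Log-ratio coordinates

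Let $(\pi_1,\dots,\pi_{k+1})$ be positive proportions. Two kinds of coordinates are in common use.

- Any two *isometric* log-ratio systems (Egozcue et al., 2003) differ by an orthogonal matrix.
- The *additive* log-ratios (Aitchison, 1982) are $y_j=\log(\pi_j/\pi_{k+1})$. Taking $\pi_1$ as the reference part instead gives $(-y_1,y_2-y_1,\dots,y_k-y_1)$, a triangular change of coordinates.

In all these systems, $\mathcal H$ corresponds to replacing $\pi_j$ by $w_j\pi_j^c$, with $w_j>0$, and renormalizing. These operations are known as perturbation and powering.

The choice of system matters. For three parts, a cyclic relabeling rotates the isometric coordinates by $120^\circ$. Suppose that $P_{\mathbf x}$ is normal with covariance $\operatorname{diag}(1,s^2)$, where $s=s(\mathbf x)$. The conditional copula is always the independence copula, so there is nothing to split. After the rotation, it is the Gaussian copula with correlation
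$$
\pm\frac{\sqrt3\,(1-s^2)}{\sqrt{(1+3s^2)(3+s^2)}},
$$
which can be any function of $\mathbf x$ with values in $(-1,1)$.

### 2.3 Matching of the margins

Suppose that $P$ has a density which is positive almost everywhere on a connected open set $G$ with $P(G)=1$. For $v\neq0$, the set $I_v=\{v\cdot y:y\in G\}$ is an open interval, and $F_{P,v}$ is an increasing bijection from $I_v$ onto $(0,1)$. For $Q\in\mathcal P_A$ and $v$ among the $e_j$ and $a_j$, define
$$
f_v=F_{Q,v}^{-1}\circ F_{P,v},\qquad \phi_v=F_{P,v}^{-1}\circ F_{Q,v}.
$$
Here $F_{Q,v}^{-1}$ is the left-continuous quantile function, and $F_{P,v}^{-1}$ sends $0$ and $1$ to the endpoints of $I_v$. The function $f_v$ is finite and strictly increasing on $I_v$. The function $\phi_v$ is continuous and nondecreasing, with values in $[-\infty,\infty]$. They satisfy
$$
\phi_v\circ f_v=\mathrm{id},\qquad f_v(t)\le r\iff t\le\phi_v(r).\tag{1}
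$$
Set
$$
T_1(y)=\big(f_{e_j}(y_j)\big)_{j\le k},\qquad T_2(y)=A^{-1}\big(f_{a_j}(a_j\cdot y)\big)_{j\le k}.
$$
The laws $T_1P$ and $Q$ are the images of $C_P$ and $C_Q$ under the same quantile map. The same is true of $T_2P$ and $Q$ with the copulas $C_P^A$ and $C_Q^A$. Therefore
$$
\|T_1P-Q\|+\|T_2P-Q\|\le\Delta(P,Q).\tag{2}
$$

## 3 Identification results

The assumptions are collected in Section 3.1. Section 3.2 describes the leaves that are valid in two systems. Section 3.3 quantifies the difference between the copulas of two distinct classes.

### 3.1 Conditions and assumptions

Identification uses the first assumption below, and stability uses the second. They are imposed on only one of the two laws being compared.

**Assumption 1.** $P$ has a density, which is positive almost everywhere on a connected open set $G$ with $P(G)=1$.

**Assumption 2.** $P$ has a positive and locally Lipschitz density $p$ on $\mathbb R^k$.

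Connectedness cannot be dropped from Assumption 1. Let $P$ be uniform on two balls whose projections are disjoint in each of the directions $e_j$ and $a_j$. Moving the balls further apart along the line through their centers changes neither copula.

We also need two conditions on the matrix.

**Condition 3.** The bipartite graph that joins row $i$ to column $j$ whenever $A_{ij}\ne0$ is connected.

**Condition 4.** By permuting rows, permuting columns, and multiplying rows and columns by nonzero constants, $A$ can be made block lower triangular with orthogonal diagonal blocks.

Condition 3 is necessary for identification. If it fails, $A$ is block diagonal after permutations, and dilating one block of a standard normal vector changes neither copula.

Condition 4 covers all orthogonal and all triangular matrices. Both conditions hold for a change of reference part in additive log-ratios. They also hold for two isometric bases, unless a nonempty proper subset of one spans the same subspace as a subset of the other.

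### 3.2 Identification on a single leaf

**Theorem 1.** *Let $A$ satisfy Conditions 3 and 4, let $P$ satisfy Assumption 1, and let $Q\in\mathcal P_A$. Then*
$$
C_P=C_Q\ \text{ and }\ C_P^A=C_Q^A\quad\iff\quad Q=hP\ \text{ for some }h\in\mathcal H.
$$

This answers the question about trees.

**Corollary 2.** *Let $A$ satisfy Conditions 3 and 4, and suppose that $P_{\mathbf x}$ satisfies Assumption 1 for every $\mathbf x$ in a leaf $\mathcal T$. The following are equivalent.*

1. *The conditional copulas of $Y$ and of $AY$ are constant on $\mathcal T$.*
2. *There are a random vector $Z$ and measurable functions $b:\mathcal T\to\mathbb R^k$ and $c:\mathcal T\to(0,\infty)$ such that $P_{\mathbf x}$ is the law of $b(\mathbf x)+c(\mathbf x)Z$ for all $\mathbf x\in\mathcal T$.*
3. *For every invertible matrix $A'$, the conditional copula of $A'Y$ is constant on $\mathcal T$.*

In particular, take an exact tree for $Y$ and an exact tree for $AY$. Intersecting their leaves gives a partition that is exact in every linear coordinate system.

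In the plane, the two conditions are also necessary.

**Theorem 3.** *Let $k=2$. The equivalence in Theorem 1 holds for all $P$ satisfying Assumption 1 and all $Q\in\mathcal P_A$ if and only if $A$ has at most one zero entry and*
$$
A_{11}A_{12}A_{21}A_{22}\le0.
$$

Geometrically, the lines spanned by $a_1,a_2$ must either alternate with the two coordinate axes or share exactly one line with them.

### 3.3 Stability and the gain of a split

The next result shows that a difference between two laws cannot almost disappear from both copulas.

**Theorem 4.** *Let $A$ be orthogonal and satisfy Condition 3, and let $P$ satisfy Assumption 2. For every compact set $\mathcal K$, there is a finite constant $M=M(P,A,\mathcal K)$ such that*
$$
\inf_{h\in\mathcal H}|hQ-P|(\mathcal K)\le M\,\Delta(P,Q)\qquad\text{for every }Q\in\mathcal P_A.\tag{3}
$$
*The order is optimal. If $\mathcal K$ is a large enough ball centered at the origin, there are laws $Q_r$ with $0<\Delta(P,Q_r)\to0$ for which the left side is at least a positive constant times $\Delta(P,Q_r)$.*

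The law $Q$ need not have a density. Even so, the bound holds in total variation, with no smoothing and no logarithmic loss.

To relate this to the splitting criterion, consider a node made of two classes with laws $P,Q$ and weights $q,1-q$. With known margins and unrestricted copulas, the expected gain in log-likelihood from separating them is
$$
\mathcal G=\inf_C\big\{q\,\mathrm{KL}(C_P\|C)+(1-q)\,\mathrm{KL}(C_Q\|C)\big\}.
$$
Let $\mathcal G^A$ be the same quantity for $AY$. Pinsker's inequality gives $\mathcal G\ge\frac12q(1-q)\|C_P-C_Q\|^2$, and likewise for $\mathcal G^A$. By (3),
$$
\max(\mathcal G,\mathcal G^A)\ge\frac{q(1-q)}{8M^2}\Big(\inf_{h\in\mathcal H}|hQ-P|(\mathcal K)\Big)^2.
$$
The example of Section 2.2 shows that no such bound holds for $\mathcal G$ alone.

## 4 Examples

### 4.1 Elliptical and Clayton copulas

Let $Z$ be a spherically symmetric vector in $\mathbb R^2$ whose law satisfies Assumption 1. For positive definite $\Sigma$, the copula of $\Sigma^{1/2}Z$ depends only on $\rho=\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}$. Call it $E_\rho$.

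**Proposition 5.** *Let $k=2$, $A_{11}A_{12}A_{21}A_{22}<0$ and $Q\in\mathcal P_A$. If $C_Q=E_\rho$ and $C_Q^A=E_{\rho'}$ for some $\rho,\rho'\in(-1,1)$, then $Q$ is the law of $b+\Sigma^{1/2}Z$ for some $b$ and $\Sigma$.*

So two Gaussian copulas force a Gaussian law, and two Student copulas with the same degrees of freedom force a Student law. The Gaussian case with $\rho=\rho'=0$ is the Kac–Bernstein theorem for continuous margins.

Here is an example in any dimension. If $\pi$ is uniform on the simplex, its representation by exponential variables gives
$$
\mathbb P(\pi_j/\pi_r>t_j\text{ for all }j\ne r)=\Big(1+\sum_{j\ne r}t_j\Big)^{-1}.
$$
Hence $(\pi_r/\pi_j)_{j\ne r}$ has the Clayton copula with parameter $1$, for each $r$. By Theorem 1, a composition whose ratios have continuous margins and this copula for just two values of $r$ is a perturbed and powered uniform composition. This is the Concrete distribution of Maddison, Mnih and Teh (2017).

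### 4.2 The Frank model of the influenza example

For the influenza data, Bonacina, Lopez and Thomas select the Frank family. This family behaves quite differently from the elliptical ones. As usual, the parameter $0$ stands for independence.

**Proposition 6.** *Let $A$ be a rotation of the plane whose angle is not a multiple of $90^\circ$, and let $P$ have an almost everywhere positive density. If $C_P$ and $C_P^A$ are Frank copulas, then both parameters are zero and $P$ is normal with covariance proportional to the identity.*

Suppose, then, that the Frank model with a nonzero parameter is exact at some covariate value, with a positive density. It cannot be exact there after a cyclic relabeling of the strains, whatever the margins. The choice of basis is therefore part of the model. This concerns exact specification, and does not measure the quality of the approximation on these data.

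## 5 Conclusion

Two suitably chosen copulas determine a distribution up to location and scale. A leaf that is valid in both coordinate systems is a location-scale class, and is then valid in every system. For compositional data, this suggests growing a copula tree in two log-ratio bases and intersecting the leaves. Proposition 6 shows that the parametric family may have to change with the basis.

Several questions remain. For $k\ge3$, we have shown that Condition 4 is sufficient, but we do not know whether it is necessary. Theorem 4 is proved for orthogonal matrices only, and its constant comes from a compactness argument and is not explicit. We have not determined which tail conditions allow $\mathcal K=\mathbb R^k$.

## 6 Appendix

Section 6.1 contains three lemmas. The identification results are proved in Sections 6.2 and 6.3, the stability theorem in Section 6.4, and the two propositions in Section 6.5.

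### 6.1 Preliminary results

#### 6.1.1 Comparison of two monotone maps

Let $\Psi_1,\Psi_2$ be finite convex functions on an open convex set $D$, and let $T_i$ be a Borel selection of the subdifferential of $\Psi_i$. Set
$$
\Psi_i^*(z)=\sup_{y\in D}\{y\cdot z-\Psi_i(y)\},\qquad\chi=\Psi_1^*-\Psi_2^*\in[-\infty,\infty],
$$
with $\chi=0$ where both conjugates are infinite. The last assertion of the following lemma is the uniqueness theorem of McCann (1995). We give a proof because we also need the quantitative form (5).

**Lemma 7.** *For all $y\in D$,*
$$
\chi(T_1y)\le\Psi_2(y)-\Psi_1(y)\le\chi(T_2y).\tag{4}
$$
*For every law $P$ on $D$ and every $t\in\mathbb R$,*
$$
P\{y:\chi(T_1y)\le t<\chi(T_2y)\}\le\|T_1P-T_2P\|.\tag{5}
$$
*If $P$ has a density and $T_1P=T_2P$, then $T_1=T_2$ $P$-almost surely.*

*Proof.* We have $\Psi_1^*(T_1y)=y\cdot T_1y-\Psi_1(y)$ and $\Psi_2^*(T_1y)\ge y\cdot T_1y-\Psi_2(y)$. This gives the first inequality in (4), with equality only if $T_1y\in\partial\Psi_2(y)$. The second is symmetric.

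By (4), the left side of (5) equals $T_1P(\chi\le t)-T_2P(\chi\le t)$, which proves (5).

If $T_1P=T_2P$, applying (5) to all rational $t$ shows that equality holds in (4) almost surely. Thus $T_1y$ and $T_2y$ are both subgradients of $\Psi_2$ at $y$. They coincide almost surely, since $\Psi_2$ is differentiable almost everywhere. ∎

#### 6.1.2 Functions of one coordinate in two systems

The next lemma is a form of Pexider's equation.

**Lemma 8.** *Let $A$ satisfy Condition 3, and let $G$ be open and connected. Let $f_j,g_i$ be locally integrable functions on the corresponding projections of $G$, such that*
$$
\sum_jA_{ij}f_j(y_j)=g_i(a_i\cdot y)\quad\text{for almost every }y\in G,\qquad i=1,\dots,k.
$$
*Then $(f_j(y_j))_j=b+cy$ almost everywhere on $G$, for some $b\in\mathbb R^k$ and $c\in\mathbb R$.*

*Proof.* Differentiate in $y_j$ in the sense of distributions. Whenever $A_{ij}\ne0$, this gives $f_j'(y_j)=g_i'(a_i\cdot y)$ on $G$. By Condition 3, these $2k$ distributions are all equal. Their common value is both $f_1'(y_1)$ and $f_2'(y_2)$, so all its partial derivatives vanish. It is therefore a constant $c$. The map $(f_j(y_j))_j-cy$ then has zero derivative on $G$. ∎

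For the rest of this subsection, let $A$ be orthogonal and satisfy Condition 3. Put $V_1=\{e_1,\dots,e_k\}$, $V_2=\{a_1,\dots,a_k\}$ and $V=V_1\cup V_2$. An entry $A_{ij}=\pm1$ would disconnect row $i$ and column $j$ from the others, so
$$
\kappa_0=\max\{|v\cdot w|:v,w\in V,\ v\ne w\}<1,
$$
and $V$ has $2k$ elements. For $R>0$, set
$$
J=(-R,R),\qquad\Omega=\{z:v\cdot z\in J\text{ for all }v\in V\}.
$$
The set $\Omega$ is open, bounded and convex, and its projection in each direction $v\in V$ is $J$.

Let $u=(u_v)_{v\in V}$ be continuous functions of bounded variation on $J$. Let $L_v(u)$ be the product of the measure $du_v$ in the direction $v$ with Lebesgue measure on $v^\perp$, and put
$$
L(u)=\sum_{v\in V_1}L_v(u)-\sum_{v\in V_2}L_v(u),\qquad\beta(u)=\sum_{v\in V}|du_v|(J).
$$
Let $\mu_i(u)$ be the product of the measures $dt+du_v$, $v\in V_i$, in the coordinates given by $V_i$. Finally, let $\lambda$ be Lebesgue measure on $\mathbb R^k$.

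**Lemma 9.** *There is a constant $M=M(A,R)$ such that*
$$
\beta(u)\le M\Big(|L(u)|(\Omega)+\sum_v\|u_v\|_{L^1(J)}\Big),\tag{6}
$$
*and, whenever $\beta(u)\le1$,*
$$
|\mu_i(u)-\lambda|(\Omega)\le M\beta(u),\qquad|\mu_1(u)-\mu_2(u)-L(u)|(\Omega)\le M\beta(u)^2.\tag{7}
$$

*Proof.* The bounds (7) follow by expanding the products, since $\Omega$ lies in the cube $J^k$ of each basis.

For (6), fix $v$ and write $z=tv+z'$ with $z'\perp v$. Let $\xi$ be a smooth probability density on $v^\perp$, supported in $\{|z'|\le(1-\kappa_0)R/2\}$. Let $\zeta$ be a Borel function that vanishes outside $J$, with $|\zeta|\le1$. Then $\zeta(t)\xi(z')$ vanishes outside $\Omega$. Its integral against $L(u)$ is at most $\|\xi\|_\infty|L(u)|(\Omega)$ in modulus, and its integral against $L_v(u)$ is $\int\zeta\,du_v$.

Now let $w\ne v$. Since $w$ is not parallel to $v$, the variable $w\cdot z'$ has a smooth compactly supported density $\xi_w$ under $\xi$. The integral against $L_w(u)$ is
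$$
\int_J\zeta(t)\int\xi_w(r-t\,v\cdot w)\,du_w(r)\,dt.
$$
For $t\in J$, the inner integrand has compact support in $J$. Integration by parts bounds the inner integral by $\|\xi_w'\|_\infty\|u_w\|_{L^1(J)}$. Taking the supremum over $\zeta$ and summing over $v$ gives (6). ∎

### 6.2 Proofs of Theorem 1 and Corollary 2

Only the direct implication of Theorem 1 needs proof. Permuting coordinates, or multiplying them by nonzero constants, transforms a copula by a fixed permutation and reflection of the cube. Linear maps also preserve Assumption 1 and the relation $Q\in\mathcal HP$. The statement is therefore invariant under the operations in Condition 4. We may assume that $A$ is block lower triangular with orthogonal diagonal blocks $O_1,\dots,O_m$.

The maps $T_1,T_2$ of Section 2.3 are defined on the open convex set
$$
D=\{y:y_j\in I_{e_j}\text{ and }a_j\cdot y\in I_{a_j}\text{ for all }j\}\supset G.
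$$
By (2), $T_1P=T_2P=Q$. Write $y_{[\ell]}$ for the $\ell$th block of $y$, and $y_{[<\ell]}$ for the blocks before it. The matrix $A^{-1}$ is block lower triangular with diagonal blocks $O_\ell^\top$, so
$$
(T_2y)_{[\ell]}=O_\ell^\top g_\ell(O_\ell y_{[\ell]}+w)+w'.
$$
Here $g_\ell$ applies an increasing function to each coordinate, and $w,w'$ depend only on $y_{[<\ell]}$. Taking primitives of these increasing functions shows that, for fixed $y_{[<\ell]}$, this expression is a subgradient of a convex function of $y_{[\ell]}$. The same is true of $(T_1y)_{[\ell]}$.

Let $Y\sim P$. We prove by induction on $\ell$ that $(T_1Y)_{[\ell]}=(T_2Y)_{[\ell]}$ almost surely. Suppose that this holds for the earlier blocks. Apply the left inverses $\phi_{e_j}$ to those blocks of $T_1Y$ and $T_2Y$. We obtain
$$
\big(Y_{[<\ell]},(T_1Y)_{[\ell]}\big)\overset d=\big(Y_{[<\ell]},(T_2Y)_{[\ell]}\big).
$$
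For almost every value of $Y_{[<\ell]}$, the conditional law of $Y_{[\ell]}$ thus has the same image under two subgradient maps. This conditional law has a density, so Lemma 7 completes the induction.

Hence $T_1=T_2$ almost everywhere on $G$. By Lemma 8, $T_1(y)=b+cy$ almost everywhere on $G$. We have $c>0$ because $f_{e_1}$ is strictly increasing. Thus $Q=T_1P\in\mathcal HP$.

For Corollary 2, fix $\mathbf x_0\in\mathcal T$. Theorem 1 with $P=P_{\mathbf x_0}$ and $Q=P_{\mathbf x}$ shows that statement 1 implies statement 2. The function $c$ is a ratio of interquartile ranges and $b$ is then determined by the marginal medians, so both are measurable. The implications $2\Rightarrow3\Rightarrow1$ are immediate. ∎

### 6.3 Proof of Theorem 3

An invertible $2\times2$ matrix with two zero entries violates Condition 3, which is necessary. A matrix with exactly one zero entry is triangular after permutations, and Theorem 1 applies.

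Suppose that no entry vanishes, and put $r=|A_{12}A_{21}/(A_{11}A_{22})|^{1/2}$. Rescaling rows and columns brings $A$ to
$$
\begin{pmatrix}1&r\\-r&1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}1&r\\r&1\end{pmatrix},
$$
according as the product of its entries is negative or positive. The first matrix is a multiple of a rotation, and Theorem 1 applies.

For the second, let $P$ and $Q$ be centered normal with covariances $\operatorname{diag}(1,2)$ and $\operatorname{diag}(2,1)$. Both have the independence copula. Under both, $AY$ has correlation $3r/\sqrt{(1+2r^2)(2+r^2)}$. So $\Delta(P,Q)=0$, although $Q\notin\mathcal HP$. ∎

### 6.4 Proof of Theorem 4

Suppose that (3) fails. Then there are $Q_n\in\mathcal P_A$ such that
$$
\inf_{h\in\mathcal H}|hQ_n-P|(\mathcal K)>n\varepsilon_n,\qquad\varepsilon_n=\Delta(P,Q_n).\tag{8}
$$
In particular, $\varepsilon_n\to0$. We pass to subsequences freely and usually omit the index $n$. Statements hold for $n$ large, and $M$ denotes constants independent of $n$.

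Since $A$ is orthogonal, the maps of Section 2.3 and their convex potentials are
$$
T_i(y)=\sum_{v\in V_i}f_v(v\cdot y)\,v,\qquad\Psi_i(y)=\sum_{v\in V_i}\int_0^{v\cdot y}f_v(t)\,dt.
$$
By (2), $\|T_1P-T_2P\|\le\varepsilon$. Replacing $Q$ by $hQ$ replaces $T_i$ by $h\circ T_i$, and does not affect (8).

**Step 1: after normalization, $f_v\to\mathrm{id}$ locally uniformly.**

Put $s(R)=\max_v\sup_{|t|\le R}|f_v(t)|$, and normalize $Q$ so that $T_1(0)=0$ and $s(1)=1$. Choose $\eta>0$ with $\kappa=(1+2\eta)\kappa_0+\eta<1$. We claim that, for each fixed $R>0$ and all large $n$,
$$
s(R)\le\frac{4k}{\eta}\,s(\kappa R).\tag{9}
$$
Write $s=s(\kappa R)$, and suppose that $f_v(R)>4ks/\eta$ for some $v\in V_1$. Let $B$ be the ball with center $(1+2\eta)Rv$ and radius $\eta R$. For $y\in B$, we have $v\cdot y\ge(1+\eta)R$, and $|w\cdot y|\le\kappa R$ for every other $w\in V$. Hence
$$
|\Psi_2(y)|\le kRs,\qquad|y\cdot T_2y|\le kRs,\qquad\Psi_1(y)\ge\eta Rf_v(R)-kRs.
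$$
Since $\Psi_1^*\ge-\Psi_1(0)=0$, it follows that
$$
\chi(T_2y)\ge-\Psi_2^*(T_2y)=\Psi_2(y)-y\cdot T_2y\ge-2kRs.
$$
On the other hand, (4) gives
$$
\chi(T_1y)\le t:=2kRs-\eta Rf_v(R)<-2kRs.
$$
By (5), $P(B)\le\varepsilon_n$, which is false for large $n$. The same argument bounds $-f_v(-R)$, and applies to $v\in V_2$ after exchanging the two indices. This proves (9).

Iterating (9), the $f_v$ are bounded on compact sets, uniformly in $n$. By Helly's theorem, a subsequence converges pointwise to finite nondecreasing functions. The limit maps satisfy $\bar T_1P=\bar T_2P$, because $T_iP\to\bar T_iP$ weakly and $\varepsilon_n\to0$. By Lemmas 7 and 8, both limit maps equal $b+cy$ almost everywhere. Monotonicity then gives $c\ge 0$ and $f_v(t)\to v\cdot b+ct$ locally uniformly. The normalization forces $b=0$ and $c=1$.

After a further dilation, by a factor tending to $1$, we may assume that $f_{e_1}(1)=1$. Put $u_v=\phi_v-\mathrm{id}$. By (1), $u_v\to0$ locally uniformly, and
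$$
u_{e_1}(0)=\dots=u_{e_k}(0)=0,\qquad u_{e_1}(1)=0.\tag{10}
$$

**Step 2: the $u_v$ tend to zero in variation.**

Fix $R\ge2$ with $\mathcal K\subset\Omega$. Write $\mu_i=\mu_i(u)$ and
$$
S_i(z)=\sum_{v\in V_i}\phi_v(v\cdot z)\,v.
$$
By (1), $S_i\circ T_i=\mathrm{id}$, and the image of Lebesgue measure under $f_v$ is $d\phi_v$. So, on any fixed bounded set and for large $n$,
$$
\nabla\Psi_i^*=S_i,\qquad T_iP=(p\circ S_i)\,\mu_i.\tag{11}
$$
It follows that
$$
(p\circ S_1)(\mu_1-\mu_2)=T_1P-T_2P+(p\circ S_2-p\circ S_1)\mu_2.
$$
By Assumption 2, for $E=\Omega$ and for $E=2\Omega$,
$$
|\mu_1-\mu_2|(E)\le M\Big(\varepsilon+\int_E|S_1-S_2|\,d\mu_2\Big).\tag{12}
$$
In particular, $|\mu_1-\mu_2|(2\Omega)\to0$.

We now show that $\beta(u)\to0$. Otherwise, $\beta(u)>\tau$ along a subsequence, where $\tau\in(0,1)$ may be taken as small as we wish. Let $\tilde u_v$ be the continuous function equal to $u_v$ on $[-2R,2R]$ and constant on each side of this interval. Then $\|\tilde u_v\|_\infty\to0$. The measures $\mu_i(\tilde u)$ are nonnegative, agree with $\mu_i$ on $2\Omega$, and give uniformly bounded mass to unit balls.

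Let $u_v^r$ be the convolution of $\tilde u_v$ with $N(0,r^2)$. The function $r\mapsto\beta(u^r)$ is continuous on $(0,\infty)$, and
$$
\liminf_{r\to0}\beta(u^r)\ge\beta(u),\qquad\beta(u^r)\le\frac Mr\sum_v\|\tilde u_v\|_\infty.
$$
So there are $r_n\to0$ with $\beta(u^{r_n})=\tau$. The law $N(0,r^2I)$ is a product measure in both bases, and therefore
$$
\mu_i(u^r)=\mu_i(\tilde u)*N(0,r^2I),\qquad i=1,2.
$$
The set $\Omega$ is at distance at least $R$ from the complement of $2\Omega$. Consequently
$$
|\mu_1(u^{r_n})-\mu_2(u^{r_n})|(\Omega)\le|\mu_1-\mu_2|(2\Omega)+o(1)\to0.
$$
Applying (6) and (7) to $u^{r_n}$ gives $\tau\le M\tau^2+o(1)$, with $M$ independent of $\tau$. This is impossible for small $\tau$. We have shown that
$$
\delta=\beta(u)+\sum_v\sup_J|u_v|\longrightarrow0.
$$

**Step 3: an energy estimate.** We prove that
$$
\int_\Omega|S_1-S_2|^2\,d\lambda\le M(\varepsilon\delta+\delta^3).\tag{13}
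$$
On $\Omega$ we have $|\nabla\chi|=|S_1-S_2|\le\delta$, so $\chi(\Omega)$ is an interval of length at most $M\delta$. Integrating (5) over this interval gives
$$
\int_{\{T_1y\in\Omega,\ T_2y\in\Omega\}}\big[\chi(T_2y)-\chi(T_1y)\big]\,dP(y)\le M\varepsilon\delta.\tag{14}
$$
This restriction of the levels is what makes tail conditions unnecessary.

Call $z\in\Omega$ *good* if, for every $v\in V$, we have $|v\cdot z|<R-3\delta$ and
$$
|u_v(t)-u_v(v\cdot z)|\le\tfrac12|t-v\cdot z|\qquad\text{for all }t\in J.
$$
By the Hardy–Littlewood weak-type inequality for the measures $|du_v|$, the other points of $\Omega$ form a set of Lebesgue measure at most $M\delta$.

Let $y$ be such that $z=T_2y$ is good, and put $z'=T_1y$. Since $y=S_2z$, we have $|y-z|\le\delta$. By (1), $|f_v(t)-t|\le\sup_J|u_v|$ whenever $|t|<R-2\delta$. Thus $|z'-y|\le\delta$, and $z'\in\Omega$. Using the second inequality in (4), and then the goodness of $z$,
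$$
\begin{aligned}
\chi(z)-\chi(z')&\ge\Psi_2(y)+\Psi_2^*(z')-y\cdot z'\\
&=\Psi_2^*(z')-\Psi_2^*(z)-S_2(z)\cdot(z'-z)\\
&=\sum_{v\in V_2}\int_{v\cdot z}^{v\cdot z'}\big[\phi_v(t)-\phi_v(v\cdot z)\big]\,dt\ \ge\ \tfrac14|z'-z|^2.
\end{aligned}
$$
Also $S_2z=y=S_1z'$, so goodness gives $|S_1z-S_2z|\le\frac32|z-z'|$. Together with (14), these bounds yield
$$
\int_{\{z\text{ good}\}}|S_1-S_2|^2\,d(T_2P)\le M\varepsilon\delta.
$$
By (11), $\mu_2\le M\,T_2P$ on $\Omega$. The integrand is at most $\delta^2$. Hence replacing $\mu_2$ by $\lambda$ costs at most $M\delta^3$ by (7), and so does adding the points that are not good. This proves (13).

**Step 4: conclusion.**

By (2), (7) and (11), we have $|Q-P|(\Omega)\le\varepsilon+M\delta$. Comparing with (8) gives $\delta>0$ and $\varepsilon/\delta\to0$. By (13),
$$
\|S_1-S_2\|_{L^2(\Omega)}=o(\delta).\tag{15}
$$
It then follows from (12) and (7) that $|L(u)|(\Omega)=o(\delta)$.

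The functions $u_v/\delta$ have supremum norm and variation at most $1$ on $J$. By Helly's theorem, a subsequence converges pointwise and boundedly to functions $\bar u_v$. By (15),
$$
\sum_{v\in V_1}\bar u_v(v\cdot z)\,v=\sum_{v\in V_2}\bar u_v(v\cdot z)\,v\qquad\text{for almost every }z\in\Omega.
$$
By Lemma 8, there are $b\in\mathbb R^k$ and $c\in\mathbb R$ such that each $\bar u_v$ agrees almost everywhere on $J$ with $\ell_v(t)=v\cdot b+ct$.

We have $L(\ell)=kc\lambda-kc\lambda=0$. Applying (6) to $u/\delta-\ell$ therefore shows that $\beta(u/\delta-\ell)\to0$. Together with convergence in $L^1(J)$, this gives uniform convergence of $u_v/\delta$ to $\ell_v$. Now (10) forces $b=0$ and $c=0$. Hence
$$
1=\beta(u/\delta)+\sum_v\sup_J|u_v/\delta|\longrightarrow0,
$$
a contradiction. This proves (3).

**Optimality.** For each $v\in V$, choose a nonzero vector $w_v\perp v$. Let $\zeta\ne0$ be smooth and compactly supported in the open unit ball $B_1$, and put
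$$
\sigma=\Big(\prod_{v\in V}w_v\cdot\nabla\Big)\zeta.
$$
Its Fourier transform shows that $\sigma\ne0$. Its integral over every hyperplane orthogonal to some $v\in V$ is zero. Rescale $\zeta$ so that $|\sigma|\le\inf_{B_1}p$.

For $r\le1$, let $Q_r$ have density $p+\sigma(\cdot/r)$. It has the same margins as $P$ in both bases, so $\Delta(P,Q_r)=2r^k\|\sigma\|_1$.

In the infimum in (3), we need only consider maps $h$ with $|hQ_r-P|(\mathcal K)\le r^k\|\sigma\|_1$, since the identity satisfies this bound. For such maps,
$$
\|hP-P\|\le2P(\mathcal K^c)+3r^k\|\sigma\|_1.
$$
By the convergence of types theorem, if $\mathcal K$ is a large ball and $r$ is small, then $h(y)=b+cy$ with $|b|\le1$ and $\frac12\le c\le2$. So $h^{-1}\mathcal K$ contains $rB_1$, and the density of $P-h^{-1}P$ has oscillation $O(r)$ on that ball, uniformly in $h$. Therefore
$$
|hQ_r-P|(\mathcal K)\ge|Q_r-h^{-1}P|(rB_1)\ge r^k\Big(\min_{t\in\mathbb R}\int_{B_1}|\sigma-t|\,d\lambda-O(r)\Big).
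$$
The minimum is positive because $\sigma$ is not constant. ∎

### 6.5 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* For $s>0$, put
$$
\Sigma_s=\begin{pmatrix}1&\rho s\\\rho s&s^2\end{pmatrix}.
$$
The correlation coefficient of $A\Sigma_sA^\top$ is continuous in $s$. It tends to $\operatorname{sign}(A_{11}A_{21})$ as $s\to0$, and to $\operatorname{sign}(A_{12}A_{22})$ as $s\to\infty$. These signs are opposite, so it equals $\rho'$ for some $s$.

The law $P$ of $\Sigma_s^{1/2}Z$ then satisfies Assumption 1 and has the same two copulas as $Q$. Theorem 3 gives $Q\in\mathcal HP$. ∎

*Proof of Proposition 6.* The Frank copula $C_\theta$ and its density $c_\theta$ satisfy
$$
\log c_\theta(u_1,u_2)=2\theta C_\theta(u_1,u_2)-\theta(u_1+u_2)+\text{constant}.
$$
This is an integrated form of Liouville's equation, which Starr (2009) used for the same density. Let $\theta,\theta'$ be the two parameters, and let $F,F^A$ be the joint distribution functions of $Y$ and $AY$. The density $p$ of $P$ satisfies, almost everywhere,
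$$
\log p(y)=2\theta F(y)+\alpha_1(y_1)+\alpha_2(y_2)=2\theta'F^A(Ay)+\alpha_3(a_1\cdot y)+\alpha_4(a_2\cdot y),\tag{16}
$$
where the $\alpha_i$ are measurable and finite almost everywhere.

These functions are locally essentially bounded. Indeed, let $y_1$ range over a bounded interval. Since no entry of $A$ vanishes, there is $N$ such that, for each such $y_1$, the three terms $|\alpha_2|,|\alpha_3|,|\alpha_4|$ in (16) are at most $N$ on a set of $y_2\in[0,1]$ of positive measure. Then (16) bounds $\alpha_1$. The other three functions are treated in the same way.

We may thus differentiate (16) in the sense of distributions. The mixed second derivative in the basis rotated by $\omega$ is
$$
\mathcal D_\omega=\cos(2\omega)\,\partial_1\partial_2+\tfrac12\sin(2\omega)\,(\partial_2^2-\partial_1^2).
$$
If $\omega_0$ is the angle of the basis $(a_1,a_2)$, then (16) gives $\mathcal D_0\log p=2\theta p$ and $\mathcal D_{\omega_0}\log p=2\theta'p$. Since $\sin2\omega_0\ne0$, these two operators span all the $\mathcal D_\omega$. Hence there are constants $m$ and $\omega_1$ such that
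$$
\mathcal D_\omega\log p=m\sin(2\omega-2\omega_1)\,p\qquad\text{for all }\omega.
$$
In the coordinates $(s,t)$ rotated by $\omega_1$, we obtain
$$
\partial_s\partial_t\log p=0,\qquad\tfrac12(\partial_t^2-\partial_s^2)\log p=mp.
$$
The first equation gives $p=p_1(s)p_2(t)$. Applying $\partial_s\partial_t$ to the second gives $m\,p_1'\otimes p_2'=0$. A probability density on $\mathbb R$ is not constant, so $m=0$, and hence $\theta=\theta'=0$. Finally, $(\log p_1)''$ and $(\log p_2)''$ equal the same constant. Thus $P$ is normal with covariance proportional to the identity. ∎
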